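# Second-order accurate confidence bands for the tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Qi [J. Multivariate Anal. 99 (2008) 1807–1824] built a bootstrap confidence band for the tail dependence function from the $m$ largest of $n$ observations, and left the order of its coverage error open. We ask how small the coverage error of such a band can be made. We construct a randomized band whose coverage error is at most $m^{-1}+mb_n^2$ times a power of $\log n$, where $b_n$ is the bias at the chosen threshold. This holds in every fixed dimension and for every tail dependence function, differentiable or not. The observations have continuous margins and may be independent, or stationary and geometrically $\beta$-mixing. When the bound tends to zero, the band agrees up to $o_P(m^{-1/2})$ with the ideal band that the bootstrap tries to estimate. For independent bivariate data we prove two worst-case lower bounds: no band that agrees with the ideal one can avoid the term $mb_n^2$, and no method estimates the distribution of the supremum statistic faster than $m^{-1/2}$.

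*AMS subject classifications:* 62G32; 62G15; 62G09

*Keywords:* Confidence band; Coverage error; Extremes; Half-samples; Mixing; Tail dependence function

## 1. Introduction

Let $\mathbf X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$, be part of a strictly stationary sequence with common distribution $F$ and continuous margins $F_1,\dots,F_d$, where $d\ge2$. Put

$$l_t(x)=t^{-1}P\{1-F_j(X_{1j})\le tx_j\text{ for some }j\},\qquad x\in[0,\infty)^d .$$

We assume throughout that the tail dependence function

$$l(x)=\lim_{t\downarrow0}l_t(x)\tag{1.1}$$

exists. It is convex, Lipschitz and homogeneous of order one; see [10, Chapter 6].

The standard estimator of $l$ uses the ranks $R_{ij}=\#\{i'\le n:X_{i'j}\ge X_{ij}\}$ and a threshold $m$:

$$\hat l_n(x)=\frac1m\#\{i\le n:R_{ij}\le mx_j\text{ for some }j\}.\tag{1.2}$$

By homogeneity it suffices to find a confidence band on $\Theta=\{x\in[0,\infty)^d:|x|=1\}$, where $|\cdot|$ is the Euclidean norm. Fix a level $\alpha\in(0,1)$ and define

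$$T_n=\sqrt m\sup_{x\in\Theta}|\hat l_n(x)-l(x)|,\qquad q_n=\inf\{u:P(T_n\le u)\ge\alpha\}.$$

We call $\hat l_n\pm q_n/\sqrt m$ the *ideal band*. It cannot be computed, because $q_n$ is unknown.

For independent data and differentiable $l$, the Gaussian limit of $\hat l_n$ goes back to Huang [13]; see also [19]. Drees and Huang [9] found the best rate of estimation. Peng and Qi [17] used the mapping approach of Chen and Lo [8] to couple the bootstrap process with an independent copy of the original one. Their error is $m^{-1/10}(\log n)^{3/5}$ plus a bias term, for $d=2$ and on sets where $l$ has bounded second derivatives. They deduced that the bootstrap band is consistent, and pointed out that a rate for its distributional accuracy was missing. Bücher and Dette [5] justified multiplier bootstraps under weaker smoothness. Bücher, Segers and Volgushev [6] obtained a limit theorem in a weaker topology without differentiability. Bücher, Choi, Effertz and Volgushev [4] recently gave uniform linearizations and a multiplier bootstrap in high dimensions.

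All this work proceeds by approximating the distribution of the estimation error. We show that the distribution of $T_n$ cannot be estimated uniformly faster than $m^{-1/2}$, so a coverage bound obtained in this way stops at that order. On the other hand, two-sided intervals for a regular scalar parameter have coverage error of the order of one over the sample size [11]. We know of no band for $l$ whose coverage error has been shown to be $o(m^{-1/2})$, even for independent data and smooth $l$.

In this paper we attain the order $m^{-1}$, up to logarithmic factors and a squared bias term, by an asymptotically negligible randomized change of the ideal band. No smoothness is needed, and the data may be geometrically $\beta$-mixing. The argument has three parts.

First, $l$ is almost linear near $x$ whenever few observations have two ranks close to the corresponding coordinates of $mx$. The data can therefore locate points at which $l$ behaves like a twice differentiable function. Second, by convexity, the estimation error anywhere on $\Theta$, even at a kink, nearly lies between the errors at two such points. Third, at these points the error has an almost symmetric law, and a calibration by sign changes turns the asymmetry into its square.

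The ingredients of the third part are known. Balanced half-samples are due to McCarthy [16], and exact intervals from groups of subsamples to Hartigan [12]. Groups of orthogonal sign changes are studied in [14], and randomization under approximate symmetry in [7]. Kuchibhotla, Balakrishnan and Wasserman [15] obtain second-order accuracy for scalar parameters by a similar squaring of the median bias. The second part is a quantitative relative of the convexity argument in [6].

Section 2 gives the construction and the theorems, and Section 3 some consequences. The theorems are proved in Section 4, with the supporting estimates in the Appendix.

## 2. Main results

Let $\beta(L)$ be the total variation distance between the joint law of $(\mathbf X_i)_{i\le0}$ and $(\mathbf X_i)_{i\ge L}$ and the product of their laws. Let $L$ be a power of two such that

$$L\ge\log n,\qquad\beta(L)\le n^{-10},\qquad L^8\le m\le n/4.\tag{2.1}$$

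For independent data $L$ can be of order $\log n$. If $\beta$ decays geometrically, the order $(\log n)^2$ works for large $n$. Put

$$t=\frac mn,\qquad b_n=\sup_{x\in[0,2]^d}|l_t(x)-l(x)|,\qquad\eta=\frac1{\sqrt m}+\sqrt m\,b_n .$$

Set $K=L^6$, $\nu=\lfloor n/(K+1)\rfloor-L$ and $k=t\nu$. Form the blocks

$$I_r=\{r(\nu+L)+1,\dots,r(\nu+L)+\nu\},\qquad r=0,1,\dots,K .$$

Let $\hat l^{(r)}$ be the estimator (1.2) computed from block $I_r$ alone, with $k$ in place of $m$. Finally, let $\delta=L^{-10}$ and $h=L^{12}/\sqrt k$. The band is built in three steps.

*Step 1.* For each $a\in\{\delta,2\delta,\dots,1\}^d$, the *candidates* for $a$ are the points of $\Theta$ proportional to

$$(a_je^{7jrh})_{1\le j\le d},\qquad r=0,1,\dots,\lfloor\delta/h\rfloor .$$

With $R^0_{ij}$ denoting the ranks within $I_0$, put

$$\pi(x)=\sum_{j<j'}\#\{i\in I_0:|R^0_{ij}-kx_j|\le2hkx_j,\ |R^0_{ij'}-kx_{j'}|\le2hkx_{j'}\}.$$

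For each $a$ take the first candidate that minimizes $\pi$. Let $\mathcal X$ be the set of chosen points.

*Step 2.* Draw independent standard normal variables $\xi_r(x)$ and put

$$Y_r(x)=\hat l^{(r)}(x)+L^{-3}k^{-1/2}\xi_r(x),\qquad x\in\mathcal X,\ 1\le r\le K .$$

Let $\bar Y=K^{-1}\sum_{r=1}^KY_r$.

*Step 3.* Let $\mathcal H\subset\{-1,1\}^K$ be the set of rows of the Sylvester–Hadamard matrix of order $K$. These rows are orthogonal and form a group under coordinatewise multiplication, with identity $\mathbf 1$. Compute

$$M_s=\max_{x\in\mathcal X}\Big|\frac1K\sum_{r=1}^Ks_rY_r(x)\Big|,\qquad s\in\mathcal H\setminus\{\mathbf 1\}.$$

Let $\hat z$ be the $J$-th smallest of these numbers, where $J=\lfloor\alpha K+V\rfloor$ and $V$ is an independent uniform variable on $(0,1)$. The band is

$$\mathcal I_\alpha(x)=\begin{cases}\bar Y(x)\pm\hat z,&x\in\mathcal X,\\[2pt] \hat l_n(x)\pm\big(\hat z+L^{-1}m^{-1/2}\big),&x\in\Theta\setminus\mathcal X .\end{cases}\tag{2.2}$$

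**Theorem 2.1.** *There are constants $c$ and $n_0$, depending only on $d$ and $\alpha$, with the following property. Suppose that (1.1) and (2.1) hold and $n\ge n_0$, and put $\varepsilon_n=L^c(m^{-1/2}+\sqrt m\,b_n)$. Then*

$$\big|P\{l(x)\in\mathcal I_\alpha(x)\text{ for all }x\in\Theta\}-\alpha\big|\le\varepsilon_n^2 .\tag{2.3}$$

*Moreover, with probability at least $1-\varepsilon_n$, both endpoints of $\mathcal I_\alpha(x)$ are within $2L^{-1}m^{-1/2}$ of the corresponding endpoints of the ideal band, for all $x\in\Theta$.*

The second assertion is essential. Exact coverage alone could be had by reporting the whole line with probability $\alpha$ and the empty set otherwise.

The next theorem shows that the bias term in (2.3) has the right order. It also shows that (2.3) cannot come from a bound on the distance between the law of $T_n$ and an estimate of that law.

**Theorem 2.2.** *Let $d=2$, let the observations be independent, and let $m\to\infty$ and $m/n\to0$. Randomized procedures are allowed.*

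*(i) Consider any sequence of bands whose endpoints differ from those of the ideal band by $o_P(m^{-1/2})$, uniformly on $\Theta$, for each fixed $F$ such that $l_s=l$ on $[0,2]^2$ for all small $s$. There is $c_1>0$ such that, for all large $n$ and all $0<b\le m^{-1/2}$,*

$$\sup_{F:\,b_n\le b}\big|P_F(\text{the band covers }l)-\alpha\big|\ge c_1mb^2 .$$

*(ii) There is $c_2>0$ such that, for all large $n$ and every estimator $\hat G_n$ of the distribution function of $T_n$,*

$$\sup_{F:\,b_n=0}P_F\Big\{\sup_u|\hat G_n(u)-P_F(T_n\le u)|\ge c_2m^{-1/2}\Big\}\ge\frac14 .$$

**Remark.** Theorem 2.1 is a statement about attainable rates. The powers of $L$ are large and have not been optimized, and we make no claim about (2.2) at moderate sample sizes. The theorem is informative when $\varepsilon_n\to0$, which strengthens the usual condition $\sqrt m\,b_n\to0$ by a power of $L$.

The theorem includes the boundary of $\Theta$ and the case of asymptotic independence, both of which the band in [17] leaves out. If $q_n\to0$, however, its second assertion compares the two widths only in difference and not in ratio. We do not determine the coverage error of the unmodified bootstrap band, and we do not know whether the term $m^{-1}$ in (2.3) can be reduced.

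## 3. Some consequences

*Polynomial bias.* For $\rho>0$, let $\mathcal F_\rho$ consist of the distributions with $\sup_{[0,2]^d}|l_s-l|\le s^\rho$ for $0<s\le1/4$. For independent data, the coverage error of (2.2) is at most

$$m^{-1}+m^{1+2\rho}n^{-2\rho}$$

times a power of $\log n$, uniformly over $\mathcal F_\rho$. The choice $m\asymp n^{\rho/(1+\rho)}$ gives the order $n^{-\rho/(1+\rho)}$.

Now let $d=2$ and $n^{\rho/(1+\rho)}\le m\le n^{2\rho/(1+2\rho)}$. The distributions used for Theorem 2.2(i) can be taken in $\mathcal F_\rho$, as we check in its proof. Hence, among the bands considered there, the minimax coverage error over $\mathcal F_\rho$ is $m^{1+2\rho}n^{-2\rho}$ up to logarithmic factors, and (2.2) attains it.

*Kinks and serial dependence.* Theorem 2.1 applies to max-linear factor models, where $l$ is piecewise linear. It also applies to geometrically $\beta$-mixing GARCH models [3] whose stationary law has continuous margins and satisfies (1.1). Such models are natural for the daily returns analysed in [17]. No separate assumption is made on clusters of extremes, and $T_n$ need not have a limit law.

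*Finitely many points.* Let $\mathcal X$ be a fixed finite subset of $\Theta\cap(0,\infty)^d$, and suppose that $l$ has bounded second derivatives near its points. Then Step 1 is unnecessary, and $K$ can be any fixed power of two with $1\le\alpha K\le K-1$. Under (2.1), the intervals $\bar Y(x)\pm\hat z$ have simultaneous coverage $\alpha+O(\varepsilon_n^2)$. Indeed, (4.2) below then holds for large $n$ by Taylor's formula, and the proofs of (4.6) and (4.8) apply unchanged. This covers the tail dependence coefficient $2-l(1,1)$.

## 4. Proofs

We first prove Theorem 2.1 from four estimates, (4.3)–(4.6), which are established in the Appendix.

In this proof and in the Appendix, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\alpha$. We write $\tilde O(a)$ for a quantity bounded in absolute value by $L^Ca$. Since $n\ge n_0$, the number $L$ exceeds any given constant.

Theorem 2.1 is trivial if $\varepsilon_n\ge1$. We may therefore assume that $\eta\le L^{-c}$, with $c$ as large as we wish; the constants $C$ do not depend on $c$. In particular, every term $\tilde O(\eta^{1/2})$ is at most $L^{-2}$, and

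$$m/(2K)\le k\le m/K,\qquad h=\tilde O(m^{-1/2}),\qquad h\le\delta .$$

For $x\in(0,\infty)^d$, fix a subgradient $p(x)$ of $l$ at $x$. Then $p(x)\in[0,1]^d$, and by homogeneity

$$p(x)\cdot x=l(x),\qquad p(x)\cdot y\le l(y)\quad\text{for all }y\in[0,\infty)^d .\tag{4.1}$$

A *design* is a set obtained by picking one candidate for each $a$. There are finitely many designs. Each has at most $L^{10d}$ points, all of whose coordinates are at least $\delta/(2\sqrt d)$. Every point of $\Theta$ is within $C\delta$ of each design.

Put $Q(x)=\{y:|y_j-x_j|\le hx_j\text{ for all }j\}$ and $\kappa=L^{11}h^2+Lb_n$, so that $\sqrt m\,\kappa=\tilde O(\eta)$. Call a design $\mathcal X$ *good* if

$$|l_t(y)-p(x)\cdot y|\le\kappa\qquad\text{for all }x\in\mathcal X,\ y\in Q(x).\tag{4.2}$$

**Proof of Theorem 2.1.** The Appendix provides an event $\Omega$ with $P(\Omega)\ge1-n^{-8}$ on which

$$\text{the design chosen in Step 1 is good,}\tag{4.3}$$

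and on which every good design $\mathcal X$ satisfies

$$\sqrt m\max_{x\in\mathcal X}\Big|\frac1K\sum_{r=1}^K\hat l^{(r)}(x)-\hat l_n(x)\Big|\le CL^{-2},\tag{4.4}$$

$$T_n\le\sqrt m\max_{x\in\mathcal X}|\hat l_n(x)-l(x)|+CL^{-2}.\tag{4.5}$$

For a fixed good design, let $\Pi$ be the law of $(\sqrt k\{Y_1(x)-l(x)\})_{x\in\mathcal X}$. We also show there that

$$\|\Pi-\Pi_G\|=\tilde O(\eta)\tag{4.6}$$

in total variation norm. Here $\Pi_G$ is a nondegenerate centred Gaussian law with variances at most $CL$.

*Reduction to the design.* Put $M_{\mathbf 1}=\max_{\mathcal X}|\bar Y-l|$. Outside an event of probability at most $2L^{10d}e^{-L^2/2}\le1/n$, we have $|K^{-1/2}\sum_r\xi_r(x)|\le L$ for all $x\in\mathcal X$. Hence (4.3)–(4.5) give

$$P\big(|T_n-\sqrt m\,M_{\mathbf 1}|>CL^{-2}\big)\le2/n,\tag{4.7}$$

both for the design of Step 1 and for any fixed good design.

Coverage implies $M_{\mathbf 1}\le\hat z$. Since $CL^{-2}\le L^{-1}$, the converse holds outside the event in (4.7). As $1/n\le\eta^2$, it is enough to estimate $P(M_{\mathbf 1}\le\hat z)$.

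By repeated use of the definition of $\beta(L)$, the joint law of the $K+1$ blocks is within $K\beta(L)$ of the product of their laws. Under the product law, the design is independent of the blocks $I_1,\dots,I_K$. In view of (4.3), we may therefore study $M_{\mathbf 1}$ and $\hat z$ for a fixed good design and independent blocks, at a cost of $O(1/n)$ in probability.

*Coverage.* Let $W_r=\sqrt k(Y_r-l)\in\mathbf R^{\mathcal X}$. These vectors are independent with law $\Pi$. Every row $s\ne\mathbf 1$ sums to zero, so

$$M_s=\frac1{K\sqrt k}\Big\|\sum_rs_rW_r\Big\|_\infty\qquad\text{for all }s\in\mathcal H .$$

Let $\check\Pi$ be the law of $-W_1$, and put $\Pi_\pm=(\Pi\pm\check\Pi)/2$. Then $\Pi_+$ is a symmetric, absolutely continuous probability law. By (4.6) and the symmetry of $\Pi_G$, we have $\|\Pi_-\|=\tilde O(\eta)$.

Fix $J$, and let $\mathcal E$ be the set of $(W_1,\dots,W_K)$ for which $M_{\mathbf 1}\le\hat z$. Expand $\Pi^{\otimes K}(\mathcal E)=(\Pi_++\Pi_-)^{\otimes K}(\mathcal E)$ according to the number of factors $\Pi_-$.

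Under $\Pi_+^{\otimes K}$ the $M_s$ are almost surely distinct. The map $(W_r)\mapsto(s'_rW_r)$ preserves this law and sends $M_s$ to $M_{ss'}$. The rank of $M_{\mathbf 1}$ is therefore uniform, and the term with no factor $\Pi_-$ equals $J/K$.

The map $(W_r)\mapsto(-W_r)$ leaves $\mathcal E$ unchanged and multiplies a product with $j$ factors $\Pi_-$ by $(-1)^j$. So all terms with odd $j$ vanish. The remaining terms are bounded in total by $\cosh(K\|\Pi_-\|)-1=\tilde O(\eta^2)$. Since $EJ=\alpha K$,

$$P(M_{\mathbf 1}\le\hat z)=\alpha+\tilde O(\eta^2).\tag{4.8}$$

This proves (2.3).

*Endpoints.* Replacing $\Pi$ by $\Pi_G$ changes probabilities by $\tilde O(\eta)$. After this replacement the variables $\sqrt m\,M_s$, $s\in\mathcal H$, are independent and identically distributed, because the rows of $\mathcal H$ are orthogonal. Their law is continuous; let $q(\cdot)$ be its quantile function.

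Each of these variables is a $C\sqrt L$-Lipschitz function of a standard Gaussian vector. For a $\lambda$-Lipschitz function $M$ of such a vector, the Gaussian isoperimetric inequality [2] gives

$$P(M\le u+\lambda r)\ge\Phi\{\Phi^{-1}(P(M\le u))+r\},\qquad r>0,$$

where $\Phi$ is the standard normal distribution function. Thus $q^\pm=q(\alpha\pm L^{-2})$ satisfy $q^+-q^-\le CL^{-3/2}$.

By Hoeffding's inequality, $\sqrt m\,\hat z\in[q^-,q^+]$ outside an event of probability $2e^{-L^2/2}+\tilde O(\eta)=\tilde O(\eta)$. Applying (4.7) to the fixed design gives

$$P(T_n\le q^--CL^{-2})\le\alpha-L^{-2}+\tilde O(\eta)<\alpha,$$

$$P(T_n\le q^++CL^{-2})\ge\alpha+L^{-2}-\tilde O(\eta)\ge\alpha .$$

Hence $q_n\in[q^--CL^{-2},q^++CL^{-2}]$, and $|\sqrt m\,\hat z-q_n|\le CL^{-3/2}$ with probability $1-\tilde O(\eta)$. Finally, (4.4) and the bound on the noise give $\sqrt m\max_{\mathcal X}|\bar Y-\hat l_n|\le CL^{-2}$ with probability at least $1-2/n$. The second assertion now follows from (2.2). □

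**Proof of Theorem 2.2.** Let $\theta:(0,1)\to(0,1)$ satisfy $\theta(u)=\theta(1-u)$. Let $U^{(1)}$ be uniform on $(0,1)$, and let $\chi\in\{0,1\}$ satisfy $P(\chi=1\mid U^{(1)})=\theta(U^{(1)})$. Put $U^{(2)}=U^{(1)}$ if $\chi=1$, and $U^{(2)}=1-U^{(1)}$ otherwise. Then $U^{(2)}$ is uniform and $P(\chi=1\mid U^{(2)})=\theta(U^{(2)})$. For $\mathbf X=(1-U^{(1)},1-U^{(2)})$,

$$l_s(x)=x_1+x_2-\frac1s\int_0^{s(x_1\wedge x_2)}\theta(u)\,du,\qquad x\in[0,2]^2,\ s\le1/4 .\tag{4.9}$$

First let $\theta$ be constant. Let $N_j(u)$ count the observations with $\chi_i=1$ among the $\lfloor mu\rfloor$ largest in coordinate $j$, and put $B_{nj}(u)=\{N_j(u)-\theta mu\}/\sqrt m$.

By the functional central limit theorem for triangular arrays [20, Section 2.11], the processes

$$m^{-1/2}\sum_i(\chi_i-\theta)I(U_i^{(j)}\le tu),\qquad0\le u\le2,\ j=1,2,\tag{4.10}$$

converge jointly to a Gaussian pair $(B_1,B_2)$. Each $B_j$ is a Brownian motion with variance parameter $\theta(1-\theta)$. The $\lfloor mu\rfloor$-th smallest $U_i^{(j)}$, divided by $t$, tends to $u$ uniformly on $[0,1]$ in probability. So $B_{nj}$ differs from (4.10) by $o_P(1)$, uniformly on $[0,1]$.

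With probability tending to one, no observation with $\chi_i=0$ is among the $m$ largest in both coordinates. The observations with $\chi_i=1$ have the same order in both coordinates. Hence $m\hat l_n(x)=\lfloor mx_1\rfloor+\lfloor mx_2\rfloor-N_1(x_1)\wedge N_2(x_2)$ on $\Theta$, and

$$\sqrt m\{l(x)-\hat l_n(x)\}=\min_j\big\{B_{nj}(x_j)+\theta\sqrt m\,(x_j-x_1\wedge x_2)\big\}+O(m^{-1/2}).$$

With probability tending to one, the minimum is attained at the smaller coordinate whenever $|x_1-x_2|\ge m^{-1/4}$. In all cases it lies between $B_{n1}(x_1)$ and $B_{n2}(x_2)$. Therefore

$$T_n=\max_j\sup_{u\le1/\sqrt2}|B_{nj}(u)|+o_P(1)\ \xrightarrow{d}\ T^\theta:=\max_j\sup_{u\le1/\sqrt2}|B_j(u)| .\tag{4.11}$$

The law of $T^\theta$ has no atoms. Its support is $[0,\infty)$, because the support of a centred Gaussian law is a linear space.

(i) Let $\psi(u)=I\{t/4\le u\wedge(1-u)\le t/2\}$. For $|\lambda|\le1$, let $P_\lambda$ correspond to $\theta=\frac12(1+\lambda\psi/\sqrt m)$. By (4.9), all these distributions have the same $l$, and $b_n\le|\lambda|/\sqrt m$. Let $\mathcal E_n$ be the event that the band covers this $l$, and put $g(\lambda)=P_\lambda(\mathcal E_n)$.

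The likelihood ratio of $P_\lambda$ to $P_0$ is

$$\prod_i(1+\lambda\zeta_i)=\sum_r\lambda^r\sigma_r,\qquad\zeta_i=(2\chi_i-1)\psi(U_i^{(1)})/\sqrt m,$$

where $\sigma_r$ is the $r$-th elementary symmetric polynomial in the $\zeta_i$. Since $E_0\zeta_i=0$ and $nE_0\zeta_i^2=1/2$, we have $E_0\sigma_r^2\le1/r!$. Consequently, uniformly in $n$,

$$g(\lambda)+g(-\lambda)-2g(0)=\lambda^2E_0\{2\sigma_2I(\mathcal E_n)\}+O(\lambda^4).\tag{4.12}$$

Under $P_0$, the sum $\sum_i\zeta_i$ converges jointly with (4.10) to a centred normal variable $\zeta$ of variance $1/2$. The limit is jointly Gaussian, with $\operatorname{Cov}(\zeta,B_1(1/2))=1/8$. Also $2\sigma_2=(\sum_i\zeta_i)^2-1/2+o_P(1)$.

Write $T=T^{1/2}$, and let $q$ be its $\alpha$-quantile. By (4.11) and the assumption on the bands, $I(\mathcal E_n)-I(T_n\le q)\to0$ in $P_0$-probability. Since $\sigma_2$ is bounded in $L^2$,

$$E_0\{2\sigma_2I(\mathcal E_n)\}\to\operatorname{Cov}(\varphi(\zeta),\zeta^2),\qquad\varphi(y)=P(T\le q\mid\zeta=y).$$

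Anderson's inequality [1] states that the centred Gaussian measure of a symmetric convex set does not increase as the set is shifted along a ray. So $\varphi$ is even and nonincreasing in $|y|$. It has mean $\alpha$, and it tends to zero at infinity because $\zeta$ is correlated with $B_1(1/2)$. The covariance above is therefore strictly negative.

By (4.12), there are $\lambda_0\in(0,1]$ and $c'>0$ such that, for large $n$ and $|\lambda|\le\lambda_0$, one of $g(\lambda)$, $g(-\lambda)$, $g(0)$ differs from $\alpha$ by at least $c'\lambda^2$. Taking $\lambda=\lambda_0\sqrt m\,b$ proves (i).

For the claim in Section 3, note from (4.9) that $\sup_{[0,2]^2}|l_s-l|$ vanishes for $s\le t/8$ and is at most $|\lambda|/\sqrt m$ for $s\le1/4$. So the choice $\lambda=\lambda_08^{-\rho}\sqrt m\,t^\rho$ gives distributions in $\mathcal F_\rho$.

(ii) Choose $u_0>0$ with $P(T^{1/2}\le u_0)<1/4$. Then choose $\theta_0\in(0,1/2)$ with $P(T^{\theta_0}\le u_0)>3/4$. For $\vartheta\in[\theta_0,1/2]$, take $\theta(u)=\vartheta$ if $u\wedge(1-u)\le2t$, and $\theta(u)=1/2$ otherwise. Then $b_n=0$.

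With probability tending to one, $\hat l_n$ on $\Theta$ depends only on the observations with $U^{(1)}\wedge(1-U^{(1)})\le2t$. So (4.11) holds with $\theta=\vartheta$. For large $n$, the values of $P(T_n\le u_0)$ at $\vartheta=\theta_0$ and $\vartheta=1/2$ thus differ by more than $1/2$.

Cut $[\theta_0,1/2]$ into $H=\lceil C\sqrt m\rceil$ equal parts. At some two neighbouring points these probabilities differ by more than $1/(2H)$. The $\chi^2$-divergence between the two sample laws is at most $\exp\{8m/(\theta_0H^2)\}-1$, so their total variation distance is at most $1/2$ if $C$ is large. Under one of the two laws, $\hat G_n(u_0)$ then errs by at least $1/(4H)$ with probability at least $1/4$. □

## Appendix

We keep the conventions stated at the start of Section 4. Put $Z_{ij}=\{1-F_j(X_{ij})\}/t$, which is uniform on $(0,1/t)$. Let $A_y=\{z:z_j\le y_j\text{ for some }j\}$, and let $e_j$ be the $j$-th unit vector. Then $P(Z_1\in A_y)=tl_t(y)$, and $l_t(ue_j)=u$ for $u\le2$.

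For a set $I$ of indices, put $N_I(D)=\#\{i\in I:Z_i\in D\}$. Almost surely, the rank of $X_{ij}$ within $I$ is $N_I(A_{Z_{ij}e_j})$. A *box* is a product of intervals, which may be degenerate or unbounded.

**Lemma A.1.** *There is an event $\Omega$ with $P(\Omega)\ge1-n^{-8}$ on which*

$$|N_I(D)-EN_I(D)|\le CL\big\{(EN_I(D))^{1/2}+L\big\}\tag{A.1}$$

*for every box $D$ and every set $I\subset\{1,\dots,n\}$ of consecutive indices.*

**Proof.** Split $\{1,\dots,n\}$ into residue classes modulo $L$. The observations in a class of size $n'$ are within total variation distance $n'\beta(L)$ of an independent sample.

Consider first half-open boxes with endpoints in $\{0,1/m,\dots,n/m\}$. There are at most $(n+1)^{2d+2}$ pairs $(I,D)$. For an independent sample, Bernstein's inequality shows that, with probability at least $1-n^{-11}$, all the corresponding counts $N$ within one class satisfy

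$$|N-EN|\le C\{(EN\log n)^{1/2}+\log n\}.$$

Sum over the classes, and use the Cauchy–Schwarz inequality and $\log n\le L$. This gives (A.1) for these boxes, outside an event of probability $Ln^{-11}+n\beta(L)\le n^{-8}$.

Within the range of $Z_1$, any box lies between two boxes of this kind whose probabilities differ by at most $2d/n$. The general case follows. □

We record some consequences, valid on $\Omega$, for $I$ equal to $\{1,\dots,n\}$ or to one of the blocks. Put $k_I=t|I|$ and

$$v_I(y)=k_I^{-1/2}\{N_I(A_y)-k_Il_t(y)\},\qquad w_I(y)=\big(v_I(y_je_j)\big)_{1\le j\le d}.$$

If $y\le y'$, then $A_{y'}\setminus A_y$ is a disjoint union of $d$ boxes. Comparing two arbitrary points with their coordinatewise maximum, we get

$$|v_I(y)-v_I(y')|\le CL\big(|y-y'|^{1/2}+Lk_I^{-1/2}\big),\qquad y,y'\in[0,2]^d .\tag{A.2}$$

Since $v_I(0)=0$, both $|v_I|$ and $|w_I|$ are at most $CL$ on $[0,2]^d$. Applied to degenerate boxes, (A.1) also shows that no value is taken more than $CL^2$ times in any coordinate.

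For $x\in\Theta$, define $y=y_I(x)$ as follows: $y_j$ is the largest $Z_{ij}$, $i\in I$, whose rank within $I$ is at most $k_Ix_j$, and $y_j=0$ if there is none. The bound on ties gives

$$0\le k_Ix_j-N_I(A_{y_je_j})\le CL^2 .$$

Since $N_I(A_{2e_j})>3k_I/2$, we have $y_j<2$. Therefore

$$\sqrt{k_I}\,(y-x)=-w_I(y)+O(L^2k_I^{-1/2}),\qquad|y-x|\le CLk_I^{-1/2}.\tag{A.3}$$

The estimator based on $I$ equals $N_I(A_y)/k_I$ at $x$. Its error, multiplied by $\sqrt{k_I}$, is thus

$$\Gamma_I(x)=v_I(y)+\sqrt{k_I}\,\{l_t(y)-l(x)\}.\tag{A.4}$$

Now let $x$ belong to a good design, and write $p=p(x)$. Since $hx_j\ge L^2/(2\sqrt{dk})$, (A.3) shows that $y\in Q(x)$. By (4.1), (4.2) and (A.3),

$$\Gamma_I(x)=v_I(y)-p\cdot w_I(y)+\tilde O(\eta).\tag{A.5}$$

Define $f_{x,y}(z)=I(z\in A_y)-\sum_jp_jI(z_j\le y_j)$, and

$$S_I(x)=v_I(x)-p\cdot w_I(x)=k_I^{-1/2}\sum_{i\in I}\{f_{x,x}(Z_i)-Ef_{x,x}(Z_i)\}.$$

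Then (A.2), (A.3) and (A.5) give

$$\Gamma_I(x)=S_I(x)+\tilde O(\eta^{1/2}),\qquad|S_I(x)|\le CL .\tag{A.6}$$

The next lemma replaces smoothness. Let $\Lambda$ be the exponent measure [10, Chapter 6], written on $(0,\infty]^d$ with the point at infinity removed. Thus $\Lambda(A_y)=l(y)$ and $\Lambda(sD)=s\Lambda(D)$ for $s>0$. Put

$$D_{jj'}(x,h)=\{z:|z_j-x_j|\le hx_j,\ |z_{j'}-x_{j'}|\le hx_{j'}\},\qquad\mu(x,h)=\sum_{j<j'}\Lambda(D_{jj'}(x,h)).$$

**Lemma A.2.** *For every $x\in(0,\infty)^d$ and $y\in Q(x)$,*

$$0\le l(y)-p(x)\cdot y\le3(d+1)\mu(x,h).$$

**Proof.** The lower bound is (4.1). Write $p=p(x)$ and $y_j=(1+s_j)x_j$ with $|s_j|\le h$. The function

$$I_{A_y}-I_{A_x}-\sum_j\big(I_{A_{x+s_jx_je_j}}-I_{A_x}\big)$$

is bounded by $d+1$. It vanishes at $z$ unless $|z_j-x_j|\le hx_j$ for at least two values of $j$.

Put $g_j(s)=l(x+sx_je_j)-l(x)-sp_jx_j$, which is convex and nonnegative. Integrating the function above against $\Lambda$ gives

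$$\Big|l(y)-p\cdot y-\sum_jg_j(s_j)\Big|\le(d+1)\mu(x,h).\tag{A.7}$$

At $y=(1\pm h)x$ we have $l(y)=p\cdot y$ by homogeneity. Hence $\sum_jg_j(\pm h)\le(d+1)\mu(x,h)$. By convexity, $g_j(s_j)\le g_j(h)+g_j(-h)$. Inserting this in (A.7) completes the proof. □

**Proof of (4.3).** Fix $a$ and $j<j'$. For a candidate $x$, homogeneity and $x_j\le1$ give

$$\Lambda(D_{jj'}(x,3h))\le\Lambda(D_{jj'}(x/x_j,3h)).$$

The ratios $x_{j'}/x_j$ of different candidates differ by a factor of at least $e^{7h}>(1+3h)/(1-3h)$. So the sets on the right are disjoint. They all lie in $\{|z_j-1|\le3h\}$, which has measure $6h$. There are at least $\delta/h$ candidates, so one of them, say $x'$, satisfies $\mu(x',3h)\le Ch^2/\delta$.

Work on $\Omega$. Let $i\in I_0$, and let $x$ be any candidate. If $Z_{ij}\le2$, then $|R^0_{ij}/k-Z_{ij}|\le CL/\sqrt k\le hx_j$. If $Z_{ij}>2$, then $R^0_{ij}/k>3/2$. It follows that

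$$\sum_{j<j'}N_{I_0}(D_{jj'}(x,h))\le\pi(x)\le\sum_{j<j'}N_{I_0}(D_{jj'}(x,3h)).$$

For each box $D$ appearing here, (A.1) gives

$$\tfrac12EN_{I_0}(D)-CL^2\le N_{I_0}(D)\le2EN_{I_0}(D)+CL^2 .$$

Inclusion–exclusion gives $|EN_{I_0}(D)-k\Lambda(D)|\le4kb_n$. The chosen candidate $x$ has $\pi(x)\le\pi(x')$, and so

$$\mu(x,h)\le4\mu(x',3h)+C(b_n+L^2/k)\le C(h^2/\delta+b_n).$$

Lemma A.2 and $|l_t-l|\le b_n$ now yield (4.2). □

**Proof of (4.4).** Fix $x\in\mathcal X$ and let $\bar f_i=f_{x,x}(Z_i)-Ef_{x,x}(Z_i)$. By (A.6),

$$\hat l_n(x)-l(x)=\frac1m\sum_{i\le n}\bar f_i+\tilde O\big(\sqrt{\eta/m}\big),$$

$$\frac1K\sum_{r=1}^K\hat l^{(r)}(x)-l(x)=\frac1{Kk}\sum_{i\in I_1\cup\dots\cup I_K}\bar f_i+\tilde O\big(\sqrt{\eta/m}\big).$$

The first sum is $O(L\sqrt m)$. The two sums differ by the sum over $I_0$, which is $O(L\sqrt k)=O(L^{-2}\sqrt m)$, and by at most $(K+1)(L+1)$ bounded terms. Since $Kk=m\{1+O(1/K)\}$, (4.4) follows. □

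**Proof of (4.5).** Take $I=\{1,\dots,n\}$ and drop it from the notation. Fix $x\in\Theta$. Put $u_j=-w_j(x)$ if $x_j>L^{-6}$, and $u_j=0$ otherwise. By (A.2),

$$|u|\le CL,\qquad|u+w(x)|\le CL^{-2}.$$

Let $\tau=L^{-8}$, so that $\tau\ge m^{-1/2}$. The points $x+su$, $|s|\le\tau$, lie in $[0,\infty)^d$. By (A.2)–(A.4) and the Lipschitz property of $l$,

$$\Gamma(x)=v(x)+\sqrt m\,\{l(x+u/\sqrt m)-l(x)\}+O(L^{-2}).$$

By convexity,

$$\frac{l(x)-l(x-\tau u)}\tau\le\sqrt m\,\{l(x+u/\sqrt m)-l(x)\}\le\frac{l(x+\tau u)-l(x)}\tau .\tag{A.8}$$

Choose $x^\pm\in\mathcal X$ within $C\delta$ of $(x\pm\tau u)/|x\pm\tau u|$, and put $p^\pm=p(x^\pm)$. The function $y\mapsto l(y)-p^\pm\cdot y$ is Lipschitz and homogeneous, and it vanishes at $x^\pm$. Hence

$$l(x\pm\tau u)=p^\pm\cdot(x\pm\tau u)+O(\delta).$$

Also $l(x)\ge p^\pm\cdot x$ by (4.1). So the right side of (A.8) is at most $p^+\cdot u+C\delta/\tau$, and the left side is at least $p^-\cdot u-C\delta/\tau$. Here $\delta/\tau=L^{-2}$.

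On the other hand, $|x^\pm-x|\le L^{-6}$. By (A.6) and (A.2),

$$\Gamma(x^\pm)=v(x^\pm)-p^\pm\cdot w(x^\pm)+O(L^{-2})=v(x)+p^\pm\cdot u+O(L^{-2}).$$

Therefore $\Gamma(x^-)-CL^{-2}\le\Gamma(x)\le\Gamma(x^+)+CL^{-2}$, which implies (4.5). □

**Proof of (4.6).** Take $I=I_1$. Let $\Gamma$ and $S$ be the vectors with coordinates $\Gamma_I(x)$ and $S_I(x)$, $x\in\mathcal X$. Let $G$ be a centred Gaussian vector with the covariance matrix $\Sigma$ of $S$. Since $Ef_{x,x}^2(Z_1)\le Ct$, the variances are at most $CL+Cn^2\beta(L)\le CL$. We take for $\Pi_G$ the law of $G+L^{-3}\xi$, where $\xi$ is an independent standard Gaussian vector.

For a Borel set $B$, put $g(s)=P(s+L^{-3}\xi\in B)$. The partial derivatives of $g$ of order at most three are bounded by $CL^9$. It suffices to show, uniformly in $B$, that

$$Eg(\Gamma)-Eg(S)=\tilde O(\eta),\qquad Eg(S)-Eg(G)=\tilde O(m^{-1/2}).\tag{A.9}$$

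Powers of the dimension $|\mathcal X|\le L^{10d}$ are absorbed in $\tilde O$.

Write $S=\sum_{i\in I}\gamma_i$, where $\gamma_i$ is the centred contribution of $Z_i$. Then

$$|\gamma_i|=\tilde O(m^{-1/2}),\qquad\sum_iE|\gamma_i|=\tilde O(m^{1/2}).$$

Let $S^{(i)}$ and $S^{[i]}$ be the sums of the $\gamma_{i'}$ over $|i'-i|\ge L$ and over $|i'-i|\ge2L$, respectively. Both differ from $S$ by $\tilde O(m^{-1/2})$.

We use the following decoupling fact. A group of consecutive observations, and the collection of all observations at distance at least $L$ from it, have a joint law within $3\beta(L)$ of the product of their laws. Indeed, separating past, group and future costs $2\beta(L)$, and rejoining past and future costs $\beta(L)$.

*First part of (A.9).* The remainder in (A.6) is only $\tilde O(\eta^{1/2})$, so we must show that it is almost centred. Fix $x\in\mathcal X$ and let $y=y_I(x)$. For nonrandom $y'\in Q(x)$, (4.2) gives

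$$|Ef_{x,y'}(Z_1)|=t\,|l_t(y')-p\cdot y'|\le t\kappa .\tag{A.10}$$

Together with (A.5), this shows that on $\Omega$

$$\Gamma(x)-S(x)=k^{-1/2}\sum_{i\in I}(f_{x,y}-f_{x,x})(Z_i)+\tilde O(\eta).$$

Let $y_j^{(i)}$ be the $\lfloor kx_j\rfloor$-th smallest of the $Z_{i'j}$ with $i'\in I$ and $|i'-i|\ge L$. Let $y_j^+$ be the $(\lfloor kx_j\rfloor+2L)$-th smallest of all the $Z_{i'j}$, $i'\in I$. Then $y_j\le y_j^{(i)}\le y_j^+$ for every $i$.

On $\Omega$, at most $CL^2$ of the $Z_{i'j}$ lie in $(y_j,y_j^+]$, and the argument for (A.3) shows that $y^+\in Q(x)$. Define

$$\psi_i=(f_{x,y^{(i)}}-f_{x,x})(Z_i)\,I\{y^{(i)}\in Q(x)\},\qquad\Psi(x)=k^{-1/2}\sum_{i\in I}\psi_i .$$

On $\Omega$, replacing $y$ by $y^{(i)}$ changes at most $CL^2$ summands. So $\Gamma=S+\Psi+\tilde O(\eta)$ there, and $|\Psi|^2=\tilde O(\eta)$ by (A.6). Off $\Omega$ we still have $|\Psi|=\tilde O(n)$. Taylor's formula gives

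$$Eg(\Gamma)-Eg(S)=\sum_{x\in\mathcal X}E\{\partial_xg(S)\Psi(x)\}+\tilde O(\eta).$$

The variable $\psi_i$ is bounded, and it vanishes unless $|Z_{ij}-x_j|\le hx_j$ for some $j$. Thus $E|\psi_i|\le Cth$. Replacing $S$ by $S^{(i)}$ in the $i$-th term of $E\{\partial_xg(S)\Psi(x)\}$ therefore costs in total

$$k^{-1/2}\nu th\,\tilde O(m^{-1/2})=\tilde O(m^{-1/2}).$$

Both $S^{(i)}$ and $y^{(i)}$ depend only on observations at distance at least $L$ from $i$. By decoupling and (A.10),

$$E\{\partial_xg(S^{(i)})\psi_i\}=\tilde O(t\kappa+n^{-10}).$$

Summing over $i$ and dividing by $\sqrt k$ gives $\tilde O(\sqrt k\,\kappa+n^{-9})=\tilde O(\eta)$, as required.

*Second part of (A.9).* We use Stein's method for local dependence, as in [18]. The function

$$\phi(s)=\int_0^\infty\big\{Eg\big(e^{-r}s+\sqrt{1-e^{-2r}}\,G\big)-Eg(G)\big\}\,dr$$

satisfies

$$g(s)-Eg(G)=s\cdot\nabla\phi(s)-\operatorname{tr}\{\Sigma\nabla^2\phi(s)\}.$$

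Its partial derivatives of orders one to three are bounded by $CL^9$. By Taylor's formula,

$$E\{\gamma_i\cdot\nabla\phi(S)\}=E\{\gamma_i\cdot\nabla\phi(S^{(i)})\}+E\{\gamma_i^{\mathrm T}\nabla^2\phi(S^{[i]})(S-S^{(i)})\}+\tilde O(m^{-1}E|\gamma_i|).$$

By decoupling, the first term on the right is $\tilde O(n^{-10})$, and the second equals

$$\operatorname{tr}\big[E\{(S-S^{(i)})\gamma_i^{\mathrm T}\}\,E\nabla^2\phi(S^{[i]})\big]+\tilde O(n^{-10}).$$

Here we may replace $S^{[i]}$ by $S$, at a cost of $\tilde O(m^{-1}E|\gamma_i|)$. Decoupling also gives $E\{S^{(i)}\gamma_i^{\mathrm T}\}=\tilde O(n^{-9})$, so that

$$\sum_iE\{(S-S^{(i)})\gamma_i^{\mathrm T}\}=\Sigma+\tilde O(n^{-8}).$$

Summing over $i$, we obtain

$$E\{S\cdot\nabla\phi(S)\}=\operatorname{tr}\{\Sigma\,E\nabla^2\phi(S)\}+\tilde O(m^{-1/2}).$$

This proves (A.9), and hence (4.6). □
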